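\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title[A short proof of the block covariance decomposition]{A short proof of the block-hierarchical covariance decomposition for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60J10; Secondary 47A10, 60G10, 62M15.}

\keywords{Markov chains, overlapping windows, Green--Kubo operator, incremental space, conditional expectation, orthogonal decomposition.}


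\begin{abstract}
We consider the Green--Kubo covariance operator of observables that depend on \(k\) consecutive states of a stationary Markov chain. Alhakim showed that incremental observables of lengths \(k,\ldots,2\) generate subspaces on which this operator acts as \(1,\ldots,k-1\). For reversible chains with an absolute spectral gap, he proved that these subspaces, a marginal layer, and the kernel decompose the space of centered square-integrable observables orthogonally. We give a short proof of these results. The operator is written as the sum of all time translates of an observable, conditioned on one window, and completeness follows by looking at a shortest interval on which a conditional expectation is nonzero. The proof of the decomposition uses no matrix inversion, spectral resolution, or comparison of eigenvalues. It assumes only that the Green--Kubo series converges on every such observable, so reversibility is not needed. Independent sequences and a directed walk on a cycle serve as examples.
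\end{abstract}

\maketitle

\section{Introduction}

Consider a window of length \(k\ge2\) sliding along a stationary Markov chain \((X_t)_{t\in\mathbb Z}\) with transition operator \(K\). A centered square-integrable function \(f\) of the window gives the statistic
\[
        \frac1{\sqrt n}\sum_{t=1}^n f(X_t,\ldots,X_{t+k-1}).
\]
When the Green--Kubo series converges, the variance of this statistic tends to \(\langle B_kf,f\rangle\), where \(B_k\) is the covariance operator of the window chain. For the associated limit theorems, see Gordin \cite{Gordin1969} and Kipnis and Varadhan \cite{KipnisVaradhan1986}. Our subject is the structure of \(B_k\).

For independent sequences, where such statistics include the serial test of Good \cite{Good1953}, Alhakim \cite{Alhakim2004} and Alhakim, Kawczak, and Molchanov \cite{AKM2004} found that the eigenvalues of \(B_k\) are the integers \(0,1,\ldots,k\); see also \cite{AlhakimTests}. The Markov case was treated by Alhakim \cite{Alhakim2026}. Call an observable of \(m\) consecutive states \emph{incremental} if its conditional mean vanishes when either end state is hidden. He showed that \(B_k\) is the identity on the incremental observables of length \(k\). More generally, for \(2\le m\le k\), adding up the translates of an incremental observable of length \(m\) inside the window produces a space \(S_{m,k}\) on which \(B_k\) acts as \(k-m+1\). These results culminate in the downward spectral decomposition \cite[Theorem~3.11]{Alhakim2026}: if the chain is reversible, \(I-K^2\) is invertible on centered functions, and the Green--Kubo series converges on the whole space \(\cH_k\) of observables, then
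\begin{equation}\label{E:main}
        \cH_k=\cM_k^+\oplus S_{2,k}\oplus\cdots\oplus S_{k,k}\oplus\ker B_k ,
\end{equation}
where the marginal layer \(\cM_k^+\) is built from functions of one coordinate.

The proof in \cite{Alhakim2026}, the only earlier one we know of, has several stages. The iterates of the window transition operator and of its adjoint are computed and summed, once for incremental observables and once for eigenfunctions of \(K\). A filtration by block span expresses \(\cH_k\) through spaces of translates, and each of these is split into block sums and contrasts. The marginal layer is handled through the spectral resolution of \(K\) and the inverse of an operator-valued Kac--Murdock--Szeg\H{o} matrix. Orthogonality is obtained last, by checking that the marginal spectral values avoid \(1,\ldots,k-1\).

The present proof starts instead from the formula
\begin{equation}\label{E:intro}
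        B_kf=\sum_{t\in\mathbb Z}\EE\bigl\{f(X_t,\ldots,X_{t+k-1})\mid X_1,\ldots,X_k\bigr\}
\end{equation}
and from one consequence of the Markov property: an incremental observable of length at least two has conditional mean zero given any interval of states that does not contain its own. This fact evaluates the sum \eqref{E:intro}, and it also gives the orthogonality of the layers. We then avoid decomposing a general observable at all. If \(f\) is orthogonal to the layers, the symmetry of \(B_k\) rules out a shortest interval on which \(B_kf\) has nonzero conditional mean, and so \(B_kf=0\). This proves \eqref{E:main} under the convergence hypothesis alone.

The spaces, eigenfunctions, and eigenvalues are those of \cite{Alhakim2026}. That paper also contains the identity \eqref{E:Bh} below, and \eqref{E:Ba} for eigenfunctions of a reversible \(K\), and our verification of \eqref{E:kernels} is its argument in different notation. Formula \eqref{E:intro} is only a rewriting of the Green--Kubo series. The vanishing property and the shortest-interval argument are interval versions of standard reasoning about the Hoeffding decomposition; see Hoeffding \cite{Hoeffding1948}, Efron and Stein \cite{EfronStein1981}, and van der Vaart \cite[Section~11.4]{vanderVaart1998}. Orthogonality is obtained by averaging out an end state in \cite[Remark~2.2]{AlhakimTests} for independent sequences, and is noted after \cite[Corollary~3.12]{Alhakim2026} for the translates of a single incremental observable. Our contribution is to show that these elementary devices suffice for the whole theorem. No result of the papers just cited is used in the proofs.

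Section~2 sets up the notation, and Section~3 states the results. They are proved in Section~4. Section~5 works out two examples, one of them nonreversible.

\section{Background and notation}

\subsection{Block observables and the covariance operator}

Throughout, \((X_t)_{t\in\mathbb Z}\) is a stationary Markov chain on a measurable state space, and \(k\ge2\) is fixed. For \(m\ge1\), let \(\pi_m\) be the law of \((X_1,\ldots,X_m)\), and let \(\cH_m=L^2_0(\pi_m)\) be the real Hilbert space of square-integrable functions with mean zero. The translates of \(h\in\cH_m\) are the random variables
\[
        h_t=h(X_t,\ldots,X_{t+m-1}),\qquad t\in\mathbb Z.
\]
We identify \(f\in\cH_k\) with \(f_1\). Thus \(h_i\in\cH_k\) when \(1\le i\le k-m+1\), and we call these positions \(i\) \emph{admissible}. Inner products of random variables are taken in \(L^2\) of the underlying probability space.

Let \(P_k\) be the transition operator on \(\cH_k\) of the Markov chain of windows \((X_t,\ldots,X_{t+k-1})\). The Green--Kubo operator is
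\begin{equation}\label{E:GreenKubo}
        B_kf=f+\sum_{n\ge1}P_k^nf+\sum_{n\ge1}(P_k^*)^nf .
\end{equation}
Its domain consists of those \(f\) for which both series converge in norm, and on this domain we write \(\sigma_k^2(f)=\langle B_kf,f\rangle\). The transition operator \(K\) of the base chain and its adjoint \(K^*\) always act on \(\cH_1\). We define \(B_1\) by \eqref{E:GreenKubo} with \(P_1=K\). The chain is reversible when \(K=K^*\).

\subsection{Conditioning on intervals}

For an interval \(J\) of integers, let \(\EE_J\) be conditional expectation given \((X_j)_{j\in J}\). In particular, \(\EE_\emptyset\) is the ordinary expectation. We abbreviate
\[
        \Pi=\EE_{[1,k]} .
\]
The Markov property says that the states before and after a nonempty block are conditionally independent given the block. Hence, for \(r\le s\) and square-integrable \(Z\),
\begin{equation}\label{E:Markov}
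\begin{aligned}
\EE_{(-\infty,s]}Z&=\EE_{[r,s]}Z &&\text{if \(Z\) is a function of \((X_j)_{j\ge r}\)},\\
\EE_{[r,\infty)}Z&=\EE_{[r,s]}Z &&\text{if \(Z\) is a function of \((X_j)_{j\le s}\)}.
\end{aligned}
\end{equation}
Neither line requires reversibility.

\section{Main results}

We first recall the spaces introduced in \cite{Alhakim2026}.

\begin{definition}[Incremental spaces and block sums]
For \(m\ge1\), let
\[
        \cI_m=\bigl\{h\in\cH_m:\ \EE_{[1,m-1]}h_1=\EE_{[2,m]}h_1=0\bigr\}.
\]
This is a closed subspace of \(\cH_m\), and \(\cI_1=\cH_1\). For \(2\le m\le k\), put
\[
        S_{m,k}=\bigl\{\widehat h:h\in\cI_m\bigr\},
        \qquad\text{where}\quad
        \widehat h=\sum_{i=1}^{k-m+1}h_i .
\]
\end{definition}

The first statement combines Theorems~3.3 and~3.5 of \cite{Alhakim2026}. It needs no convergence assumption.

\begin{theorem}[Integer eigenvalues]\label{T:integer}
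For every stationary Markov chain,
\begin{equation}\label{E:kernels}
        \cI_k=\ker P_k\cap\ker P_k^* .
\end{equation}
If \(2\le m\le k\) and \(h\in\cI_m\), then the series \eqref{E:GreenKubo} for \(\widehat h\) have finitely many nonzero terms, and
\[
        B_k\widehat h=(k-m+1)\widehat h .
\]
In particular, \(B_k\) is the identity on \(\cI_k=S_{k,k}\).
\end{theorem}

We turn to functions of one coordinate. For \(a\) in the domain of \(B_1\), set
\[
        G_+a=\sum_{n\ge0}K^na,\qquad G_-a=\sum_{n\ge0}(K^*)^na,
\]
and define the boundary-corrected sum
\[
        Ma=(G_-a)(X_1)+\sum_{i=2}^{k-1}a(X_i)+(G_+a)(X_k).
\]

\begin{theorem}[Marginal eigenfunctions]\label{T:marginal}
Let \(a\in\cH_1\) and \(1\le i\le k\). Then \(a_i=a(X_i)\) is in the domain of \(B_k\) if and only if \(a\) is in the domain of \(B_1\), and in that case
\begin{equation}\label{E:Ba}
        B_ka_i=Ma .
\end{equation}
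If the chain is reversible, \(a\ne0\), and \(Ka=\lambda a\) with \(|\lambda|<1\), then \(Ma\) is an eigenfunction of \(B_k\) with eigenvalue
\[
        \theta_k(\lambda)=k-2+\frac2{1-\lambda}=\frac{k-(k-2)\lambda}{1-\lambda}.
\]
\end{theorem}

The last assertion is the eigenfunction formula of \cite[Theorem~3.7]{Alhakim2026}. The value \(\lambda=-1\), formally allowed there, adds nothing: in that case \(a_{t+1}=-a_t\) almost surely, and the function in question is \(\frac12\sum_{i=1}^{k-1}(a_i+a_{i+1})=0\).

Let \(\cM_k\) be the closed span of the variables \(a(X_i)\), with \(a\in\cH_1\) and \(1\le i\le k\). Its nonzero spectral part \(\cM_k^+\) is the orthogonal complement of \(\cM_k\cap\ker B_k\) in \(\cM_k\). We can now state the main theorem.

\begin{theorem}[Downward spectral decomposition]\label{T:decomp}
Suppose that the Green--Kubo series \eqref{E:GreenKubo} converge for every \(f\in\cH_k\). Then
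\[
        \cH_k=\cM_k^+\oplus S_{2,k}\oplus\cdots\oplus S_{k,k}\oplus\ker B_k
\]
is an orthogonal sum of closed subspaces, and \(\cM_k^+\) is the closure of \(\{Ma:a\in\cH_1\}\). Thus each \(f\in\cH_k\) can be written in exactly one way as
\begin{equation}\label{E:components}
        f=f_{\rm marg}+\sum_{m=2}^k\widehat{h^{(m)}}+f_{\rm ker},
\end{equation}
with \(f_{\rm marg}\in\cM_k^+\), \(h^{(m)}\in\cI_m\), and \(B_kf_{\rm ker}=0\).
\end{theorem}

\begin{remark}[The hypothesis]\label{R:hypothesis}
This is \cite[Theorem~3.11]{Alhakim2026} with two of its three hypotheses removed. The remaining one holds whenever \(K\) has spectral radius less than one. Indeed, write \(\EE(f\mid X_1)=q(X_1)\). For \(n\ge k-1\), the Markov property gives \(P_k^nf=(K^{n-k+1}q)(X_k)\). Hence \(\|P_k^n\|\le\|K^{n-k+1}\|\), and both series converge in operator norm. If the chain is reversible and \(I-K^2\) is invertible, then \(\|K\|<1\). The setting of \cite{Alhakim2026} is therefore covered, whichever mode of convergence is intended there.
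\end{remark}

The variance formula \cite[Corollary~3.12]{Alhakim2026} follows, together with a description of the marginal layer that does not require \(K\) to have eigenfunctions.

\begin{corollary}[Variance and marginal spectrum]\label{C:variance}
Under the hypothesis of Theorem~\ref{T:decomp}, and in the notation \eqref{E:components},
\[
        \sigma_k^2(f)=\sigma_k^2(f_{\rm marg})+\sum_{m=2}^k(k-m+1)^2\|h^{(m)}\|^2 .
\]
The restriction of \(B_k\) to \(\cM_k^+\) is unitarily equivalent to the restriction of \((k-1)I+B_1\) to \((\ker B_1)^\perp\). If the chain is also reversible, the latter operator is \(\theta_k(K)\) on all of \(\cH_1\). In that case \(\sigma_k^2(f_{\rm marg})=\int\theta_k\,d\mu_f\), where \(\mu_f\) is the spectral measure of \(K\) at the vector corresponding to \(f_{\rm marg}\).
\end{corollary}

\section{Proofs of the main results}

\subsection{Two lemmas}

The first lemma shows that \(B_k\) does not see where an observable is placed inside the window.

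\begin{lemma}\label{L:sum}
Let \(1\le m\le k\), let \(h\in\cH_m\), and let \(i\) be admissible. Then
\begin{equation}\label{E:sum}
        B_kh_i=\sum_{t\in\mathbb Z}\Pi h_t ,
\end{equation}
the left side being defined exactly when both tails on the right converge in norm.
\end{lemma}

\begin{proof}
For \(f\in\cH_k\) we have \(P_k^nf=\Pi f_{1+n}\), since \(P_k\) is the transition operator of the window chain. Stationarity gives \(\langle f_1,g_{1+n}\rangle=\langle f_{1-n},g_1\rangle\) for \(g\in\cH_k\), so \((P_k^*)^nf=\Pi f_{1-n}\). For \(f=h_i\), the terms of \eqref{E:GreenKubo} are therefore \(h_i\), \(\Pi h_{i+n}\), and \(\Pi h_{i-n}\), \(n\ge1\).
\end{proof}

\begin{lemma}\label{L:vanish}
Let \(m\ge2\) and \(h\in\cI_m\). Then \(\EE_Jh_t=0\) for every interval \(J\) that does not contain \([t,t+m-1]\).
\end{lemma}

\begin{proof}
Put \(s=t+m-1\). Such an interval lies in \((-\infty,s-1]\) or in \([t+1,\infty)\). By \eqref{E:Markov} and stationarity,
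\[
        \EE_{(-\infty,s-1]}h_t=\EE_{[t,s-1]}h_t=0,
        \qquad
        \EE_{[t+1,\infty)}h_t=\EE_{[t+1,s]}h_t=0 .
\]
The tower property finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:integer}}

Let \(h\in\cI_m\) with \(2\le m\le k\). By Lemma~\ref{L:vanish}, only the admissible \(t\) contribute to \eqref{E:sum}. Hence
\begin{equation}\label{E:Bh}
        B_kh_i=\widehat h\qquad\text{for every admissible }i .
\end{equation}
Summing over the \(k-m+1\) admissible positions gives the eigenvalue equation.

For \(f\in\cH_k\), \eqref{E:Markov} gives
\[
        P_kf=\Pi f_2=\EE_{[2,k]}f_2,\qquad P_k^*f=\Pi f_0=\EE_{[1,k-1]}f_0 .
\]
By stationarity these have the same norms as \(\EE_{[1,k-1]}f_1\) and \(\EE_{[2,k]}f_1\), respectively. This proves \eqref{E:kernels}.\qed

\subsection{Proof of Theorem \ref{T:marginal}}

By \eqref{E:Markov},
\[
\Pi a_t=
\begin{cases}
\bigl((K^*)^{1-t}a\bigr)(X_1), & t\le1,\\
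a(X_t), & 1<t<k,\\
(K^{t-k}a)(X_k), & t\ge k.
\end{cases}
\]
So Lemma~\ref{L:sum} gives both the assertion about domains and \eqref{E:Ba}. Conditioning \eqref{E:sum} on \(X_1\) also gives
\begin{equation}\label{E:compress}
        \EE(Ma\mid X_1)=(B_1a)(X_1).
\end{equation}

Now let \(K=K^*\) and \(Ka=\lambda a\), with \(|\lambda|<1\) and \(a\neq0\). Then \(G_\pm a=a/(1-\lambda)\), so \(Ma\) is a linear combination of \(a_1,\ldots,a_k\) whose coefficients add up to \(\theta_k(\lambda)\). By \eqref{E:Ba}, \(B_kMa=\theta_k(\lambda)Ma\). Finally \(Ma\ne0\) by \eqref{E:compress}, because \(B_1a=\frac{1+\lambda}{1-\lambda}a\).\qed

\subsection{Proof of Theorem \ref{T:decomp}}

The operator \(B_k\) is a strong limit of bounded self-adjoint operators, so it is bounded and self-adjoint. Let \(S_{1,k}\subset\cM_k\) be the closure of \(\{Ma:a\in\cH_1\}\). By \eqref{E:Ba} and \eqref{E:Bh}, for \(1\le m\le k\) and each admissible \(i\),
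\begin{equation}\label{E:range}
        \{B_kh_i:h\in\cI_m\}\ \text{ is a dense subspace of }\ S_{m,k}.
\end{equation}

\emph{The layers are orthogonal.} Let \(h\in\cI_m\) with \(m\ge2\), and let \(g\in\cH_n\) with \(n\le m\). Lemma~\ref{L:vanish}, with \(J=[j,j+n-1]\), gives \(\langle h_i,g_j\rangle=0\) unless \((n,j)=(m,i)\). Hence \(\cM_k,S_{2,k},\ldots,S_{k,k}\) are mutually orthogonal, and
\begin{equation}\label{E:norm}
        \|\widehat h\|^2=(k-m+1)\|h\|^2 .
\end{equation}
In particular, \(S_{m,k}\) is closed and \(\widehat h\) determines \(h\). Put
\[
        S=S_{1,k}\oplus S_{2,k}\oplus\cdots\oplus S_{k,k}.
\]

\emph{Their complement is the kernel.} By \eqref{E:range} and self-adjointness, \(\ker B_k\subset S^\perp\). Conversely, let \(f\in S^\perp\), and suppose that \(B_kf\ne0\). Choose a shortest interval \(J\subset[1,k]\) with \(\EE_JB_kf\ne0\). It is nonempty, since \(B_kf\) is centered. Write \(J=[i,i+m-1]\) and \(\EE_JB_kf=h_i\), with \(h\in\cH_m\). By minimality and the tower property, the conditional mean of \(h_i\) vanishes when either endpoint of \(J\) is removed. Thus \(h\in\cI_m\), and \eqref{E:range} gives
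\[
        0<\|h_i\|^2=\langle B_kf,h_i\rangle=\langle f,B_kh_i\rangle=0 ,
\]
a contradiction. Therefore \(\cH_k=S\oplus\ker B_k\).

Since \(\cM_k\) is orthogonal to \(S_{2,k},\ldots,S_{k,k}\), the orthogonal complement of \(S_{1,k}\) in \(\cM_k\) is \(\cM_k\cap S^\perp=\cM_k\cap\ker B_k\). Hence \(S_{1,k}=\cM_k^+\).\qed

\subsection{Proof of Corollary \ref{C:variance}}

By Theorem~\ref{T:marginal}, \(G_+\) and \(G_-\) are defined on all of \(\cH_1\). Thus \(G_+=(I-K)^{-1}\) is bounded, \(G_-=G_+^*\), and \(B_1=G_++G_--I\). Since \(KG_+a=G_+a-a\) and \(K\) is a contraction,
\[
        \langle B_1a,a\rangle=\|G_+a\|^2-\|KG_+a\|^2\ge0 .
\]
So \(\Theta=(k-1)I+B_1\) is positive and invertible. Applying \eqref{E:Ba} to each of the \(k\) terms of \(Ma\) gives
\begin{equation}\label{E:intertwine}
        B_kMa=M\bigl(G_-a+(k-2)a+G_+a\bigr)=M\Theta a .
\end{equation}
In particular, \(B_k\) preserves \(\cM_k^+\). The variance formula now follows from Theorems~\ref{T:integer} and~\ref{T:decomp} and from \eqref{E:norm}.

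Let \(D=(B_1\Theta)^{1/2}\), which commutes with \(\Theta\) and has the same kernel as \(B_1\). By \eqref{E:Ba}, \eqref{E:intertwine}, and \eqref{E:compress},
\[
        \|Ma\|^2=\langle a_1,B_kMa\rangle=\langle a_1,M\Theta a\rangle
        =\langle a,B_1\Theta a\rangle=\|Da\|^2 .
\]
Hence \(Ma\mapsto Da\) extends to a unitary map of \(\cM_k^+\) onto \((\ker B_1)^\perp\). By \eqref{E:intertwine}, this map carries \(B_k\) to \(\Theta\).

If \(K=K^*\), then \(B_1=(I+K)(I-K)^{-1}\) and \(\Theta=\theta_k(K)\). As \(K^na\to0\) for every \(a\), the number \(-1\) is not an eigenvalue of \(K\), and so \(\ker B_1=\{0\}\). The integral formula is the spectral theorem for \(K\).\qed

\section{Applications}

When the Green--Kubo series converge everywhere, Corollary~\ref{C:variance} reduces the marginal spectrum at every window length to that of \(B_1\). In the following two examples \(B_1\) is a multiple of the identity.

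\subsection{Independent sequences}

Here \(K=0\), so that \(G_\pm=B_1=I\) and
\[
        Ma=a(X_1)+\cdots+a(X_k).
\]
Thus \(B_k\) acts as \(k\) on \(\cM_k^+\), and its spectrum is contained in \(\{0,1,\ldots,k\}\). This recovers the integer eigenspace decomposition of \cite{Alhakim2004,AKM2004}.

\subsection{A directed walk on a cycle}

Fix \(N\ge3\) and \(0<p<1\). Consider the stationary walk \(X_{t+1}=X_t+\xi_t\) on \(\mathbb Z/N\mathbb Z\), whose independent steps \(\xi_t\) equal \(1\) with probability \(p\) and \(0\) otherwise. The invariant law is uniform, and the chain is not reversible. We have
\[
        K=(1-p)I+pT,\qquad (Ta)(x)=a(x+1).
\]
The eigenvalues of \(K\) are \(1-p+p\omega\), where \(\omega^N=1\) and \(\omega\ne1\). They lie in the open unit disc, so Theorem~\ref{T:decomp} applies by Remark~\ref{R:hypothesis}. Moreover,
\[
        G_++G_-=\frac1p\bigl[(I-T)^{-1}+(I-T^{-1})^{-1}\bigr]=\frac1p\,I .
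\]
Hence \(B_1=(1/p-1)I\). The marginal layer therefore has dimension \(N-1\), and \(B_k\) acts on it as \(k-2+1/p\).

Because the invariant law is uniform, \(\xi_t\) is independent of \((X_j)_{j>t}\), as well as of \((X_j)_{j\le t}\). It follows that
\[
        \xi_1-p\in\cI_2,\qquad (\xi_1-p)(\xi_{m-1}-p)\in\cI_m\quad(m\ge3),
\]
so every \(S_{m,k}\) is nonzero. The kernel is also nonzero, since it contains \(a(X_1)-a(X_2)\) for every \(a\in\cH_1\), by \eqref{E:Ba}. Consequently
\[
        \operatorname{Spec}(B_k)=\{0,1,\ldots,k-1\}\cup\{k-2+1/p\}.
\]
At \(p=1/2\), this dependent and nonreversible chain has the spectrum \(\{0,1,\ldots,k\}\) of the independent case.

\section{Conclusion}

Once the Green--Kubo operator is read as a conditioned sum of translates, its block hierarchy follows from the Markov property and the symmetry of the operator. One vanishing lemma gives both the integer eigenvalues and the orthogonality of the layers, and a shortest interval gives completeness. For chains whose Green--Kubo series converge on all of \(\cH_k\), reversibility serves only to write the marginal operator \((k-1)I+B_1\) as the function \(\theta_k(K)\) of the base transition operator.

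\end{document}
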